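# Split-proof dynamic reinsurance with heterogeneous beliefs: counterexamples and sharp cost bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Han and Wang (2025) reduce dynamic mean-variance reinsurance under heterogeneous beliefs to a problem with finitely many parameters, using the no-sabotage condition to control moral hazard. That condition still lets the insurer report one loss as several claims, which turns some of their optimal contracts into full reinsurance. We show how far their results extend to contracts that are also split-proof.

For exponential claims, a suitable likelihood ratio with two linear pieces and a suitable risk aversion, the equilibrium changes from one layer to infinitely many at every date. Under a Value at Risk (VaR) premium, at any given date, every split-proof contract except full cover agrees on a fixed initial interval with the equilibrium for some claim density. Under VaR or Expected Shortfall premiums, exact computation of the equilibrium for finitely supported claims is NP-hard. For these two premiums at tail level $\alpha$, split-proofness multiplies the insurer's cost rate by $(1+o(1))(16\alpha)^{-1/3}$ in the worst case as $\alpha\to0$. Finally, for arbitrary beliefs with finite second moments, convex contracts come within a factor $25/16$ of the split-proof optimum, and this constant is sharp.

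## 1 Introduction

### 1.1 Background

A reinsurance contract should give neither party a reason to misreport losses. The usual safeguard, going back to Huberman et al. (1983), is the no-sabotage condition: both the indemnity and the retention increase with the loss.

Guo, Han and Wang (2025), henceforth GHW, impose this condition in a Cramér–Lundberg model where a mean-variance insurer and a reinsurer disagree about claim sizes. They partition the loss axis according to the slope of the likelihood ratio. On $n$ sub-intervals, at most $2n+1$ parameters describe the equilibrium contract. Under VaR and Expected Shortfall (ES) premiums the contract has the distribution-free form
$$I(y)=y\wedge a+(y-b)_+. \tag{1}$$
GHW count the absence of moral hazard among the advantages of their model.

### 1.2 Research Motivation and Problem Statement

The no-sabotage condition was designed for a single loss. In a Cramér–Lundberg model the number of claims is reported too. If $a>0$ in (1), the insurer recovers any loss in full by presenting it as several claims of size at most $a$.

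With homogeneous beliefs the issue does not arise, because the equilibrium is excess-of-loss and splitting only multiplies the deductible. It is belief heterogeneity that creates the incentive. We therefore ask whether GHW's results can be strengthened to exclude splitting, and at what cost.

### 1.3 Literature Review

Parametric solutions under heterogeneous beliefs and no-sabotage were obtained in static models by Chen et al. (2023) and Ghossoub et al. (2023). Jin et al. (2024) treat no-sabotage contracts in a dynamic ruin problem. Two established restrictions happen to prevent splitting: convexity (Cai et al., 2008) and the Vajda condition (Vajda, 1962; Chi and Weng, 2013). We know of no earlier study of optimal reinsurance over all split-proof contracts.

Splitting has been studied elsewhere, for example in bankruptcy problems (de Frutos, 1999). The closest mathematical precedent is Chen et al. (2018), who identify arbitrage-free prices for machine learning models with monotone subadditive functions. They prove a hardness result and approximate subadditive prices by a simpler class. Theorems 2 and 5 below follow those two ideas. The two-slope function in Theorem 1 and the symmetry used in Theorem 4 are familiar from the cutting-plane theory of Gomory and Johnson (1972).

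### 1.4 Main Contributions

Three results limit the parametric approach.

- Two sub-intervals in GHW's partition can produce infinitely many layers (Theorem 1).
- Under VaR pricing, the equilibrium can have any split-proof shape other than full cover on an initial interval (Theorem 4).
- Under VaR or ES pricing, exact computation for finitely supported claims is NP-hard (Theorem 5).

Two results measure the effect on the cost rate, which is the premium plus the mean-variance charge on retained claims.

- If the reinsurer's tail probabilities lie between $1$ and $1/\alpha$ times the insurer's, split-proofness costs a factor $O(\alpha^{-1/3})$. ES attains this order, and we find the exact leading constant for VaR and ES (Theorem 3).
- Relative to the best split-proof contract, the worst-case cost ratio is exactly $25/16$ for convex contracts and an explicit algebraic number, about $1.294$, for Vajda contracts (Theorem 2).

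### 1.5 Organization of the Paper

Section 2 sets up the model. Section 3 treats general beliefs, and Section 4 treats bounded disagreement and the VaR and ES premiums. Section 5 gives a worked example and Section 6 concludes. Proofs are in the appendix.

## 2 Formulation of problem

We use GHW's model. Claims $Y_i\ge0$ arrive at the jump times $\tau_i$ of a unit-rate Poisson process $N$. They are i.i.d. copies of $Y$, independent of $N$. The distribution and survival functions of $Y$ are $F,S$ under the insurer's belief $\mathbb P$, and $F^{\mathbb Q},S^{\mathbb Q}$ under the reinsurer's belief $\mathbb Q$. Both laws have finite second moments, and atoms are allowed. Unmarked expectations are under $\mathbb P$.

The no-sabotage class is
$$\mathcal C=\{I:\ I(0)=0,\ 0\le I(y)-I(x)\le y-x\text{ for }0\le x\le y\}.$$
The retention of $I$ is $R(y)=y-I(y)$, and similarly for $\widetilde I$, $\bar I$ and $I_0$. With premium income $c$, loading $\theta\ge0$ and interest rate $r>0$, the surplus satisfies
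$$dX(t)=\big(c-(1+\theta)\mathbb E^{\mathbb Q}[I(t,Y)]+rX(t-)\big)dt-d\sum_{i\le N(t)}R(\tau_i,Y_i).$$
The objective is $J(t,x;\boldsymbol I)=\mathbb E_{t,x}[X(T)]-\frac\gamma2\mathrm{Var}_{t,x}[X(T)]$, where $\gamma>0$.

**Definition 1.** A contract $I\in\mathcal C$ is *split-proof* if $I(x)+I(y)\le I(x+y)$ for all $x,y\ge0$, or equivalently if $R$ is subadditive. These contracts form the class $\mathcal S$.

**Proposition 1.** *For $I\in\mathcal C$, let $\widehat I(y)$ be the supremum of $\sum_jI(y_j)$ over finite decompositions $y=\sum_jy_j$ with $y_j\ge0$. Then $\widehat I\in\mathcal S$, and $\widehat I=I$ if $I\in\mathcal S$. If $I(a)=a$ for some $a>0$, then $\widehat I(y)=y$ for all $y$.*

Thus, when splitting is free and the reinsurer prices what will actually be paid, the effective contracts are exactly those in $\mathcal S$. The last assertion applies to the contracts in GHW's Propositions 4, 5 and 6(ii) whenever their first layer is nonempty. We do not consider merging or delaying claims.

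Let $\mathcal K$ be the convex members of $\mathcal C$. Let $\mathcal V$ be those satisfying the Vajda condition that $I(y)/y$ is nondecreasing. The inclusions
$$\mathcal K\subset\mathcal V\subset\mathcal S\subset\mathcal C$$
are classical (Bruckner and Ostrow, 1962).

## 3 Split-proof reinsurance with mean-variance preference

### 3.1 Equilibrium strategy and its existence

Let $\mathcal A$ be one of the four classes. A predictable $\mathcal A$-valued strategy $\boldsymbol I^*$ is an equilibrium if
$$\liminf_{h\downarrow0}\frac{J(t,x;\boldsymbol I^*)-J(t,x;\boldsymbol I^h)}{h}\ge0$$
for all $t<T$ and $x$. Here $\boldsymbol I^h$ follows any given predictable $\mathcal A$-valued strategy on $[t,t+h)$ and follows $\boldsymbol I^*$ afterwards.

Put $k_t=\gamma e^{r(T-t)}$. The *cost rate* and its minimum are
$$H(t,I)=(1+\theta)\mathbb E^{\mathbb Q}[I(Y)]+\mathbb E[R(Y)]+\frac{k_t}{2}\mathbb E[R(Y)^2],\qquad H_{\mathcal A}(t)=\min_{I\in\mathcal A}H(t,I).$$
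GHW's reduction to a problem at each date carries over to all four classes.

**Proposition 2.** *The minimum is attained, and any two minimizers agree $F$-almost everywhere. A Borel selection of minimizers is an equilibrium, with value*
$$e^{r(T-t)}x+\int_t^Te^{r(T-s)}\big(c-H_{\mathcal A}(s)\big)\,ds.$$
*If $F$ is strictly increasing, the minimizer is unique and continuous in $t$. It is then the only deterministic equilibrium that is continuous in $t$.*

We call a minimizer an *$\mathcal A$-equilibrium contract at $t$*. Expanding the square gives our optimality test.

**Lemma 1.** *For $I,\widetilde I\in\mathcal C$, put $D=\widetilde R-R$ and $d\mu=(1+\theta)\,dF^{\mathbb Q}-(1+k_tR)\,dF$. Then*
$$H(t,\widetilde I)-H(t,I)=-\int D\,d\mu+\frac{k_t}2\mathbb E[D(Y)^2].$$

### 3.2 The form of the equilibrium strategy

For $0<d<p$, let
$$I_{d,p}(y)=\sum_{j\ge0}\big[(y-jp-d)_+-(y-(j+1)p)_+\big].$$
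This contract applies a new deductible $d$ in each block of length $p$, so it has infinitely many separate layers. Its retention is
$$R_{d,p}(y)=\min_{j=0,1,\dots}\{jd+(y-jp)_+\}.$$
This is subadditive because $(u+w)_+\le u_++w_+$. Hence $I_{d,p}\in\mathcal S$.

**Theorem 1.** *Fix $\theta,r,T>0$. Let $Y$ be standard exponential under $\mathbb P$. For $\ell>0$ set*
$$\frac{dF^{\mathbb Q}}{dF}(y)=\frac{1+\eta|y-\ell|}{1+\theta},\qquad \eta=\frac{\theta}{\mathbb E|Y-\ell|},\qquad \gamma=\frac{\eta e^{-rT}}2.$$
*For all sufficiently large $\ell$ and every $t\in[0,T]$:*

*(i) the $\mathcal C$-equilibrium contract is a single bounded layer;*

*(ii) the $\mathcal S$-equilibrium contract is $I_{d_t,p_t}$ for some $0<d_t<p_t<\infty$.*

**Remark 1.** GHW's partition here has two sub-intervals, $[0,\ell)$ and $[\ell,\infty)$, at every date. As in their exponential example, the likelihood ratio has finite variation on bounded intervals. Changing the monetary unit gives any prescribed $\gamma$. The upper layers have small probability, so this theorem concerns the form of the contract rather than its cost.

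### 3.3 Two simplified models

One can prevent splitting by using only convex or Vajda contracts. Stechkin's lemma bounds the least concave majorant of a subadditive retention $R$ by $2R$ (DeVore and Lorentz, 1993, Chapter 2). It gives $H_{\mathcal K}\le4H_{\mathcal S}$. The true constants are much smaller.

Let $s_*\approx1.1375$ be the unique root in $(1,5/4)$ of $s^4-6s^3+3s^2+2s+1$.

**Theorem 2.** *For all beliefs and all $t$,*
$$H_{\mathcal K}(t)\le\frac{25}{16}H_{\mathcal S}(t),\qquad H_{\mathcal V}(t)\le s_*^2\,H_{\mathcal S}(t).$$
*For any fixed $\theta$ and $k_t$, neither constant can be lowered. This remains true among beliefs with positive densities whose likelihood ratio is a step function with finitely many steps.*

## 4 Split-proof reinsurance for special forms of belief heterogeneity

Fix $\alpha\in(0,1)$ and let $v=\mathrm{VaR}_\alpha(Y)=\inf\{y:F(y)\ge1-\alpha\}$. The VaR premium corresponds to $\mathbb Q(Y=v)=1$. The ES premium corresponds to $S^{\mathbb Q}=\min\{1,S/\alpha\}$.

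We first compare the split-proof optimum with GHW's optimum.

**Theorem 3.** *Fix $\theta\ge0$ and $k_t>0$.*

*(i) If $S\le S^{\mathbb Q}\le S/\alpha$, then*
$$H_{\mathcal S}(t)\le H_{\mathcal K}(t)\le\big(1+(4\alpha)^{-1/6}\big)^2H_{\mathcal C}(t).$$

*(ii) Under either the VaR or the ES premium, let $\rho(\alpha)$ be the least constant such that $H_{\mathcal S}(t)\le\rho(\alpha)H_{\mathcal C}(t)$ for every claim law. For every integer $n\ge2$,*
$$\frac{3(1-\alpha)n}{4\big(1+\alpha n^2(n-1)\big)}\le\rho(\alpha)\le1+\big(1+(16\alpha)^{-1/6}\big)^2.$$
*Consequently $\rho(\alpha)\sim(16\alpha)^{-1/3}$ as $\alpha\to0$. The same holds if only claim laws with positive densities are allowed.*

Part (i) covers $S^{\mathbb Q}=g(S)$ for every concave distortion $g$ with $g'(0)\le1/\alpha$. ES is one of these, so the exponent $1/3$ in (i) is sharp. Taking $n=4$ gives $\rho(0.01)>2$.

**Remark 2.** The upper bounds in Theorems 2 and 3 pass to the total cost $\int_0^Te^{r(T-s)}H_{\mathcal A}(s)\,ds$. The lower bounds do so up to a factor $e^{-rT}$, since $H_{\mathcal A}(T)\le H_{\mathcal A}(s)\le e^{rT}H_{\mathcal A}(T)$.

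Next we ask what replaces the form (1).

**Theorem 4.** *Fix $\alpha$, $\theta$ and a date $t$, and put*
$$M=\frac{1+2\theta-\alpha}{(1+3\alpha)k_t}.$$
*Let $I_0\in\mathcal S$ be any contract other than full cover. There is a continuous, positive, nonincreasing claim density for which the $\mathcal S$-equilibrium contract at $t$ under the VaR premium equals $I_0$ on $[0,M]$. The same conclusion holds under the ES premium when this claim is capped at its $\mathrm{VaR}_\alpha$.*

The restrictions of convex contracts to $[0,M]$ contain simplices of every dimension. So no distribution-free family that depends in a Lipschitz way on finitely many parameters contains all these equilibria. A description adapted to the claim law is not excluded, but it faces a computational obstacle.

**Theorem 5.** *Fix rational $\alpha\in(0,1)$, $\theta\ge0$ and $k_t>0$, and use either the VaR or the ES premium. Given a finitely supported claim law with rational data in binary, it is NP-hard to decide whether $I(y)=y/2$ is an $\mathcal S$-equilibrium contract at $t$. Hence exact computation of $H_{\mathcal S}(t)$, or of the equilibrium indemnities at the atoms, is NP-hard.*

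The reduction uses numbers with many digits and does not rule out efficient approximation.

## 5 Numerical illustration

Take $\theta=0$, $k_t=1$ and the ES premium with $\alpha=0.01$. Let $Y=8$ with probability $0.99$ and $Y=32$ otherwise. The premium is $a=I(32)$.

In $\mathcal C$, the best choice given $a$ is $I(8)=8\wedge a$. The cost is convex in $a$, with one-sided derivatives $-0.24$ and $0.75$ at $a=8$. So $I(y)=y\wedge8$ is optimal and $H_{\mathcal C}(t)=11.12$. Under this contract, a loss of $32$ reported as four claims is paid in full.

In $\mathcal S$ we have $I(8)\le a/4$, so a quota share is optimal. Retaining the fraction $z$ costs $32-23.76z+36.8z^2$. The minimum is $H_{\mathcal S}(t)\approx28.16$, at $z\approx0.323$. Excluding splitting multiplies the cost by about $2.53$.

## 6 Conclusion

GHW's reduction of the dynamic game to a problem at each date survives claim splitting. Their description of the solution does not: the number of layers can become infinite, the form (1) fails, and exact computation becomes NP-hard. Convex and Vajda contracts remain within small sharp factors of the split-proof optimum. We leave open the best leading constant in Theorem 3(i), which lies between $16^{-1/3}$ and $4^{-1/3}$.

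## Appendix

Throughout, $k=k_t$, $\pi=1+\theta$, $\|R\|=(\mathbb E[R(Y)^2])^{1/2}$, and $\chi$ denotes an indicator.

### Proof of Proposition 1

The retention $\widehat R(y)=\inf\sum_jR(y_j)$ lies in $[0,y]$. Concatenating decompositions shows that it is subadditive. Shrinking all pieces proportionally shows that it is nondecreasing. Thus
$$0\le\widehat R(y)-\widehat R(x)\le\widehat R(y-x)\le y-x\qquad(x\le y),$$
and $\widehat I\in\mathcal S$. The second assertion follows by induction on the number of pieces. For the third, $R$ vanishes on $[0,a]$, so use pieces of size at most $a$. ∎

### Proof of Proposition 2

Each class is convex, and compact for locally uniform convergence by the Arzelà–Ascoli theorem. By dominated convergence, $H$ is jointly continuous. So minimizers exist and admit a Borel selection. Strict convexity of the square gives uniqueness $F$-almost everywhere. If $F$ is strictly increasing, continuity in $y$ gives uniqueness everywhere, and compactness then gives continuity in $t$.

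The value formula follows from the mean and variance of a Poisson integral.

Let $\boldsymbol I^*$ be deterministic and consider a deviation on $[t,t+h)$. The later contribution to $X(T)$ is unchanged and independent of the history up to $t+h$. The contribution of $[t,t+h)$ is a drift, bounded by a constant times $h$, minus a compensated Poisson integral. That integral has variance
$$\mathbb E\int_t^{t+h}e^{2r(T-s)}\int R(s,y)^2\,dF(y)\,ds=O(h).$$
The Cauchy–Schwarz inequality therefore gives
$$J(t,x;\boldsymbol I^*)-J(t,x;\boldsymbol I^h)=\mathbb E\int_t^{t+h}e^{r(T-s)}\big[H(s,I(s,\cdot))-H(s,I^*(s,\cdot))\big]ds+O(h^{3/2}).$$
Hence a selection of minimizers is an equilibrium. Conversely, constant deviations show that a continuous deterministic equilibrium minimizes $H(t,\cdot)$ for $t<T$, and by continuity at $T$. ∎

### Proof of Theorem 1

We prove (ii) first. Put $\kappa=\eta/k_t=2e^{rt}\in[2,2e^{rT}]$. For $(a,b)$ in the square
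$$|a-\kappa|\le\tfrac12,\qquad|b-(\kappa-1)|\le\tfrac12,$$
define
$$d=\frac{\kappa\ell-a}{\kappa+1},\qquad p=\ell+\frac{d-b}{\kappa}.$$
All limits below are as $\ell\to\infty$, uniformly in $t,a,b$. The quantities $d$, $\ell-d$ and $p-\ell$ tend to infinity, so we assume that each is at least $3$.

For $R=R_{d,p}$, the measure in Lemma 1 is $k\,m(y)e^{-y}dy$, where
$$m(y)=\kappa|y-\ell|-R(y),\qquad m(d)=a,\qquad m(p)=-b.$$
On $[p,\infty)$ the slope of $m$ is at least $\kappa-1\ge1$. Since $b/(\kappa-1)\le3/2$, we have $m\ge0$ on $[p+3/2,\infty)$.

*Step 1: reduction to a bounded interval.* Let
$$U_j=[jp,jp+d)\quad(j\ge0),\qquad W_j=[(j-1)p+d,jp)\quad(j\ge1)$$
be the retained and ceded intervals. For $j\ge1$, division by $j$ maps $U_j$ into $U_1$ and $W_j$ into $W_1$. On both sets, $R(y)=jR(y/j)$.

Take $\widetilde I\in\mathcal S$ and $D=\widetilde R-R$. Subadditivity gives $D(y)\le jD(y/j)$ on $W_j\cup U_j$. Since $m\ge0$ on these sets for $j\ge2$, a change of variables yields
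$$\int_0^\infty Dm\,e^{-y}dy\le\int_0^{p+d}D\,(m+\varepsilon)\,e^{-y}dy=\int_0^{p+d}D'(s)L(s)\,ds, \tag{2}$$
where
$$\varepsilon(y)=\sum_{j\ge2}j^2m(jy)e^{-(j-1)y}\chi_{W_j\cup U_j}(jy),\qquad L(s)=\int_s^{p+d}(m+\varepsilon)e^{-y}dy.$$
The function $\varepsilon$ vanishes on $[0,d)$. Elsewhere,
$$0\le\varepsilon(y)\le\kappa\sum_{j\ge2}j^3ye^{-(j-1)y}.$$
So $\sup\varepsilon\to0$, and we assume $\varepsilon\le1/4$.

Almost everywhere, $D'\le0$ on $U_0\cup U_1$ and $D'\ge0$ on $W_1$. It suffices to arrange $L\ge0$ on $U_0\cup U_1$ and $L\le0$ on $W_1$.

*Step 2: choice of the endpoints.* The functions
$$\Phi_1=e^d\big(L(d)-L(p)\big)=e^d\sum_{j\ge1}j\int_{W_j}me^{-y}dy,\qquad \Phi_2=e^pL(p)=e^p\sum_{j\ge1}j\int_{U_j}me^{-y}dy$$
are continuous in $(a,b)$. We have $m(d+z)=a-\kappa z$ for $0\le z\le\ell-d$, and $|m(d+z)|\le a+\kappa z$ throughout $W_1$. Also $m(p+z)=-b+(\kappa-1)z$ for $0\le z\le d$. Since $\sup\varepsilon\to0$,
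$$\Phi_1=a-\kappa+o(1),\qquad\Phi_2=\kappa-1-b+o(1).$$
For large $\ell$, $\Phi_1$ has opposite signs on the two sides of the square where $a$ is extreme. The same holds for $\Phi_2$ and $b$. These are the hypotheses of the Poincaré–Miranda theorem (Kulpa, 1997), which gives a common zero. At that zero, $L(d)=L(p)=0$.

*Step 3: signs.* We use
$$\int_0^1\Big(z-\frac14\Big)e^{-z}dz=\frac34-\frac7{4e}>0. \tag{3}$$
On $U_0$ we have $m\ge a>0$, so $L\ge L(d)=0$.

For $s\in U_1$, where $m$ is increasing, there are three cases.

- If $m(s)\le-1/4$, then $m+\varepsilon\le0$ on $[p,s]$, so $L(s)\ge L(p)=0$.
- If $m(s)\ge0$, the integrand defining $L(s)$ is nonnegative.
- Otherwise $s<p+3/2$, so $s+1<p+d$. Also $(m+\varepsilon)(s+z)\ge z-1/4$, and (3) gives $L(s)>0$.

For $s\in W_1$, note that $m$ is convex on $W_1$ and $m\le-b\le-1/2$ on $[\ell,p]$.

- If $m(s)\le-1/4$, then $m+\varepsilon\le0$ on $[s,p]$, so $L(s)\le L(p)=0$.
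- If $m(s)\ge0$, then $s<\ell$ and $m\ge0$ on $[d,s]$, so $L(s)\le L(d)=0$.
- Otherwise $s<d+2$, so $s+1\le\ell$. Then $(m+\varepsilon)(s+z)\le1/4-z$ for $0\le z\le1$, and $L(s+1)\le0$ by the first case. By (3), $L(s)<0$.

Thus (2) is nonpositive. Lemma 1 and Proposition 2 prove (ii).

For (i), take $R(y)=y\wedge d+(y-p)_+$, $\varepsilon=0$, $U_1=[p,\infty)$ and $L(s)=\int_s^\infty me^{-y}dy$. Then $\int_0^\infty Dme^{-y}dy=\int_0^\infty D'L\,ds$ for every $\widetilde I\in\mathcal C$. The functions $e^d(L(d)-L(p))$ and $e^pL(p)$ are continuous and have the same limits as in Step 2. They therefore have a common zero, and Step 3 applies there. ∎

### Proof of Theorem 2

For $\mathcal K$ put $s=5/4$ and $\nu(z)=z^2$. For $\mathcal V$ put $s=s_*$ and $\nu(z)=z/(2-z)$. In both cases,
$$1-s^2\nu(z)\le s(1-z)\quad\text{on }[0,1],\quad\text{with equality at some }z_*\in(0,1). \tag{4}$$
For $\mathcal K$, the difference between the two sides is $(5z/4-1/2)^2$. For $\mathcal V$, the difference multiplied by $2-z$ is
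$$sz^2+(s^2-3s+1)z+2(s-1).$$
Its discriminant is the quartic defining $s_*$. Its double root is $(3s-s^2-1)/(2s)\in(0,1)$.

*Upper bounds.* Take $I\in\mathcal S$ and $y>0$, and let $z=I(y)/y$. Write $x=jy+w$, with $j\ge0$ an integer and $0\le w<y$. Then $I(x)\ge jI(y)+I(w)$ and $I(w)\ge(w-R(y))_+$. Hence
$$I(x)\ge z\,(x-R(y))_+\qquad(x\ge0). \tag{5}$$
Define
$$I_y(x)=\begin{cases}\min\{1,s^2z\}\,(x-R(y))_+&\text{for }\mathcal K,\\[2pt] \min\{(x-R(y))_+,\ s^2\nu(z)x\}&\text{for }\mathcal V.\end{cases}$$
Each $I_y$ belongs to the relevant class. We claim that $I_y\le s^2I$. For $\mathcal K$ this follows from (5). For $\mathcal V$ there are three ranges.

- If $x\le y$, then $(x-R(y))_+\le I(x)$.
- If $y\le x\le(2-z)y$, then $I(x)\ge zy\ge\nu(z)x$.
- If $x\ge(2-z)y$, then (5) gives $I(x)\ge\nu(z)x$.

Moreover $I_y(y)=y\min\{z,s^2\nu(z)\}$, so $y-I_y(y)\le sR(y)$ by (4).

Both classes are closed under pointwise suprema. Therefore $\bar I=\sup_yI_y$ belongs to the class, with $\bar I\le s^2I$ and $\bar R\le sR$. It follows that $H(t,\bar I)\le s^2H(t,I)$.

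*Lower bounds.* Put $z=z_*$. Let $Y=u$ with $\mathbb P$-probability $\epsilon$, and $Y=0$ otherwise. Choose the reinsurer's law and a number $\omega$ as follows:
$$\mathcal K:\ (1-z)\delta_{(1-z)u}+z\delta_{(2-z)u},\ \ \omega=1;\qquad\quad\mathcal V:\ \delta_{(2-z)u},\ \ \omega=2-z.$$
Every $\bar I$ in the class satisfies $\mathbb E^{\mathbb Q}[\bar I(Y)]\ge\omega\bar I(u)$. For $\mathcal K$ this is Jensen's inequality, since the law has mean $u$. For $\mathcal V$ it is the Vajda condition.

Fix $u$ by $\pi\omega=\epsilon ku\,s(1-z)$, and put $B=s(1-z)\nu(z)+(1-z)^2/2$. If $\bar I(u)=xu$, then
$$H(t,\bar I)\ge\epsilon ku^2\big[s(1-z)x+\tfrac12(1-x)^2\big]\ge\epsilon ku^2s^2B.$$
The second inequality holds because the bracket is minimized at $x=1-s(1-z)=s^2\nu(z)$.

The split-proof contract $I_{(1-z)u,u}$ retains $(1-z)u$ at $u$ and has premium $\pi\omega\nu(z)u$. Its cost is
$$\epsilon ku^2\Big[B+\frac{1-z}{ku}\Big].$$
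As $\epsilon\to0$ we have $u\to\infty$, so the ratio of the optimal costs approaches $s^2$.

*Smoothing.* Replace each atom at $y$ by the standard exponential law conditioned on $[y,y+\delta]$. Then mix in the standard exponential law with weight $\delta$. Both densities become positive step functions times $e^{-y}$, so their ratio is a step function. The quantile functions converge in $L^2(0,1)$ as $\delta\to0$. All indemnities and retentions are 1-Lipschitz and vanish at zero, so $H(t,\cdot)$ converges uniformly on $\mathcal C$. The lower bounds persist. ∎

### Proof of Theorem 3

*Part (i).* Take $I\in\mathcal C$ and put $\sigma=\|R\|/\sqrt\alpha$. If $\sigma=0$, then $R(Y)=0$ almost surely under both beliefs, and full cover has the same cost. Assume $\sigma>0$.

Represent $Y$ as $\mathrm{VaR}_U(Y)$, with $U$ uniform on $(0,1)$. For $q=S^{\mathbb Q}(s)$, the Cauchy–Schwarz inequality gives
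$$\int_s^\infty S^{\mathbb Q}\,dR\le\int_0^\infty\min\{q,S/\alpha\}\,dR=\frac1\alpha\mathbb E\big[R(Y)\chi_{\{U<\alpha q\}}\big]\le\sigma\sqrt q. \tag{6}$$
Put $\lambda=(4\alpha)^{-1/3}$ and define
$$\xi(y)=\min\Big\{1,\frac\lambda\sigma\int_0^y\sqrt{S^{\mathbb Q}}\,dI\Big\},\qquad\bar I(y)=\int_0^y\xi(s)\,ds.$$
Then $\bar I\in\mathcal K$. Using $dy=dI+dR$, Fubini's theorem and (6),
$$\mathbb E^{\mathbb Q}[\bar I(Y)]=\int\xi S^{\mathbb Q}dI+\int\xi S^{\mathbb Q}dR\le\mathbb E^{\mathbb Q}[I(Y)]+\sigma\int\sqrt{S^{\mathbb Q}}\,d\xi\le(1+\lambda)\mathbb E^{\mathbb Q}[I(Y)].$$
Next, $\bar R(y)\le R(y)+\int_0^y(1-\xi)\,dI$. Minkowski's inequality and $S\le S^{\mathbb Q}$ give
$$\|\bar R\|-\|R\|\le\int(1-\xi)\sqrt{S^{\mathbb Q}}\,dI=\frac\sigma\lambda\int(1-\xi)\,d\xi\le\frac\sigma{2\lambda}=\sqrt\lambda\,\|R\|.$$
Finally, $\mathbb E[\bar R(Y)]\le\mathbb E[Y]\le\mathbb E[R(Y)]+\mathbb E^{\mathbb Q}[I(Y)]$. Combining the three bounds,
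$$H(t,\bar I)\le\max\{\lambda+2,(1+\sqrt\lambda)^2\}\,H(t,I).$$
The second entry is the larger because $\lambda>1/4$.

*Part (ii), upper bound.* For every claim law, some minimizer over $\mathcal C$ has the form (1) with $0\le a\le v\le b\le\infty$. GHW prove this for densities, and we include an argument that allows atoms.

Given $\widetilde I\in\mathcal C$, put $a=\widetilde I(v)$. The contract $I$ in (1) dominates $\widetilde I$ on $[0,v]$. For VaR take $b=v$. Then $I$ dominates $\widetilde I$ everywhere and has the same premium.

For ES choose $b$ with $\int_b^\infty S\,dy=\int_v^\infty S\,d\widetilde I$. This preserves the premium and the expected retention on $\{Y>v\}$. On that event, $R(Y)=Y\wedge b-a$ and $\widetilde R(Y)\le Y-a$. If $b<\infty$, convexity of $\varphi(z)=z+kz^2/2$ gives
$$\varphi(\widetilde R)-\varphi(R)\ge\varphi'(R)(\widetilde R-R)\ge\varphi'(b-a)(\widetilde R-R),$$
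and the right side integrates to zero over $\{Y>v\}$. If $b=\infty$, the two retentions agree almost surely there. In either case $H(t,I)\le H(t,\widetilde I)$.

Now let $I$ be a minimizer of this form, and put $m=\mathbb E^{\mathbb Q}[Y\wedge b]$. For both premiums, $\mathbb Q(Y\ge v)=1$ and $S^{\mathbb Q}\le S/\alpha$. Therefore
$$\mathbb E^{\mathbb Q}[I(Y)]=a+\mathbb E^{\mathbb Q}[(Y-b)_+],\qquad\|R\|^2\ge\alpha\,\mathbb E^{\mathbb Q}[R(Y)^2]\ge\alpha(m-a)^2.$$
Put $\lambda=(1+(16\alpha)^{-1/6})^2$. Let $x=1$ if $\lambda a\ge m$, and $x=\lambda a/m$ otherwise. The convex contract $\bar I(y)=x(y\wedge b)+(y-b)_+$ satisfies
$$\mathbb E^{\mathbb Q}[\bar I(Y)]\le\lambda\,\mathbb E^{\mathbb Q}[I(Y)],\qquad\bar R\le R+(1-x)a.$$
If $x<1$, then $a<m/\lambda$ and
$$(1-x)a=\frac{x(1-x)m}\lambda\le\frac m{4\lambda}\le\frac{m-a}{4(\lambda-1)}\le(16\alpha)^{-1/6}\|R\|.$$
The last step uses $\lambda-1\ge(16\alpha)^{-1/3}$. So $\|\bar R\|^2\le\lambda\|R\|^2$ in all cases. Also $\mathbb E[\bar R(Y)]\le\mathbb E[R(Y)]+a$, and $a\le\mathbb E^{\mathbb Q}[I(Y)]$. Hence $H(t,\bar I)\le(\lambda+1)H(t,I)$.

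*Part (ii), lower bound.* Put $u=2\pi n/k$ and take $\alpha'\in(\alpha,1)$. Let $Y=nu$ with probability $\alpha'$, and $Y=u$ otherwise. Both premiums equal $\pi I(nu)$. The contract $y\wedge u$ costs
$$\pi u+\alpha'\big[(n-1)u+\pi n(n-1)^2u\big]\le\pi u\big(1+\alpha'n^2(n-1)\big).$$
If $I\in\mathcal S$ and $I(u)=xu$, then $I(nu)\ge nxu$. Hence
$$H(t,I)\ge(1-\alpha')\pi nu\big[x+(1-x)^2\big]\ge\tfrac34(1-\alpha')\pi nu.$$
Let $\alpha'\downarrow\alpha$ to obtain the stated bound. Choosing $n\sim(2\alpha)^{-1/3}$ gives the asymptotic formula.

For positive densities, smooth $F$ as in the proof of Theorem 2 before letting $\alpha'\downarrow\alpha$. Since $\alpha'>\alpha$, the smoothed quantiles $\mathrm{VaR}_s(Y)$ converge to $nu$ at $s=\alpha$ and in $L^1(0,\alpha)$. So both premiums, and hence the costs, converge uniformly on $\mathcal C$. ∎

### Proof of Theorem 4

The retention $R_0$ is nonzero, nondecreasing and subadditive, so $R_0(M)>0$. Put $\delta=R_0(M)/(2M)$. For $0<y\le M$,
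$$R_0(y)\ge\frac{R_0(M)}{\lceil M/y\rceil}\ge\delta y.$$
For $w\ge M$ define
$$A(y)=\max\{R_0(y\wedge M),\ \delta(y\wedge w)\}.$$
This function is nondecreasing, 1-Lipschitz and subadditive. It equals $R_0$ on $[0,M]$, and equals $h=\max\{R_0(M),\delta w\}$ on $[w,\infty)$.

Set $v=3w$ and
$$R(y)=A(y)+h-A\big((v-y)_+\big).$$
Then $R=A$ on $[0,2w]$ and $R=2h$ on $[v,\infty)$. Moreover,
$$R(y)+R(v-y)=R(v)\qquad(0\le y\le v). \tag{7}$$

The function $R$ is nondecreasing and 1-Lipschitz. To check subadditivity, first suppose $x,y\ge w$. Then $R(x)+R(y)\ge2h\ge R(x+y)$. If instead $x<w$, the interval $[y,y+x]$ meets at most one of $[0,w]$ and $[2w,3w]$. So $R(y+x)-R(y)$ is an increment of $A$ over an interval of length at most $x$. It is therefore at most $A(x)=R(x)$. Thus $R$ is the retention of some $I\in\mathcal S$.

Define
$$f(y)=\frac q{1+kR(y)}\quad(y\le v),\qquad f(y)=f(v)e^{-f(v)(y-v)/\alpha}\quad(y>v),$$
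with $q$ chosen so that $\int_0^vf=1-\alpha$. This is a continuous, positive, nonincreasing density with $\mathrm{VaR}_\alpha(Y)=v$.

Take $\widetilde I\in\mathcal S$ and $D=\widetilde R-R$. By (7), $D(y)+D(v-y)\ge D(v)$ on $[0,v]$. Also $D(y)\ge D(v)$ for $y\ge v$. Hence
$$\int D\,d\mu=\pi D(v)-q\int_0^vD\,dy-(1+2kh)\int_{[v,\infty)}D\,dF\le\big(\pi-\Psi(w)\big)D(v), \tag{8}$$
where $\Psi(w)=qv/2+\alpha(1+2kh)$.

The function $\Psi$ is continuous and tends to infinity with $w$. By (7), the average of $R$ over $[0,v]$ is $h$. Jensen's inequality then gives $qv\le(1-\alpha)(1+kh)$. At $w=M$ we have $h\le M$, so
$$\Psi(M)\le\frac{1+\alpha}2+\frac{(1+3\alpha)kM}2=\pi.$$
Choose $w$ with $\Psi(w)=\pi$. By (8), Lemma 1 and Proposition 2, $I$ is the unique minimizer.

For the capped claim $Y\wedge v$, the ES premium is also $\pi I(v)$. Inequality (8) is unchanged, and the minimizer is unique on $[0,v]$. ∎

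### Proof of Theorem 5

We reduce from PARTITION, which is NP-complete (Karp, 1972). The input consists of positive integers $a_1,\dots,a_n$, with $n\ge2$ and even sum $2A$. The question is whether some subset sums to $A$.

Put $b=2nA+1$ and consider the $2n$ distinct integers
$$b^{n+1}+b^i,\qquad b^{n+1}+b^i+a_i\qquad(1\le i\le n).$$
Their total is $2V$, where $V=nb^{n+1}+\sum_{i=1}^nb^i+A$. Each is less than $V$. In a yes-instance they form two groups with sum $V$.

Conversely, suppose $V$ is a sum of these integers, with repetition allowed. Since $V<(n+1)b^{n+1}$, there are at most $n$ terms. No carries then occur in base $b$. Comparing digits shows that each index $i$ occurs exactly once and that the selected $a_i$ sum to $A$. So the instance is a yes-instance.

Set
$$\alpha'=\frac{1+\alpha}2,\qquad q=\frac{1-\alpha'}{2n},\qquad v=\frac2k\Big(\frac{\pi-2q}{\alpha'}-1\Big)>0.$$
Let $y_1,\dots,y_{2n}$ be the integers above multiplied by $v/V$. Define
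$$\mathbb P(Y=v)=\alpha',\qquad\mathbb P(Y=y_j)=\frac q{1+ky_j/2},$$
and put the remaining mass at zero. These data are rational and have polynomial length. Since $\alpha'>\alpha$, both premiums correspond to $\mathbb Q(Y=v)=1$.

Apply Lemma 1 with $R(y)=y/2$. Because $\sum_jy_j=2v$,
$$H(t,\widetilde I)-H(t,I)=q\Big(\sum_j\widetilde R(y_j)-2\widetilde R(v)\Big)+\frac k2\mathbb E[D(Y)^2]. \tag{9}$$
In a yes-instance, subadditivity makes the bracket nonnegative for every $\widetilde I\in\mathcal S$. So the quota share is optimal.

In a no-instance, let $\Sigma$ be the set of nonnegative integer combinations of the $y_j$. It is closed and does not contain $v$. The function $\mathrm{dist}(\cdot,\Sigma)$ is 1-Lipschitz, and it is subadditive because $\Sigma+\Sigma\subset\Sigma$. For $0<\epsilon\le1/2$,
$$\widetilde R(y)=y/2+\epsilon\,\mathrm{dist}(y,\Sigma)$$
is therefore the retention of a split-proof contract. For this contract, (9) equals $-2q\epsilon\,\mathrm{dist}(v,\Sigma)+O(\epsilon^2)$. This is negative for small $\epsilon$, so the quota share is not optimal.

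Finally, comparing $H_{\mathcal S}(t)$ with the cost of the quota share decides the instance. The equilibrium indemnities at the atoms determine $H_{\mathcal S}(t)$, so they decide it too. ∎
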